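# A Sharp Local Power Law for the Error of Interpolation based Time-Limited Model Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Limited Time Iterative Rational Krylov Algorithm (LT-IRKA) is designed to give nearly $H_2(\tau)$ optimal reduced models. We determine how near they are for systems that are close, on $[0,\tau]$, to a fixed minimal model of order $r$ with simple poles. We assume that $\|B\|\|C\|$ is bounded, and that these poles and the numerical range of $A$ lie in a sector of half-angle $\varphi<\pi/2$ about the negative real axis. If the optimal error is at most $\varepsilon$, the worst-case error of the best fixed point of LT-IRKA has, as $\varepsilon\to0$, the exact order
$$\varepsilon^{\gamma}\Big(\log\frac1\varepsilon\Big)^{-(3-\gamma)/2},\qquad \gamma=\frac2\pi\arcsin\big(2^{-\pi/(\pi-2\varphi)}\big).$$
For symmetric $A$, with $B$ and $C$ unrelated, $\gamma=1/3$. For systems that are only dissipative, the error need not tend to zero with $\varepsilon$. For single-input single-output systems and fixed generic initial shifts, a fixed number of additional states does not improve the exponent.

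**Keywords:** model order reduction; time-limited $H_2$ norm; rational Krylov methods; lower bounds; analytic continuation

## 1. Introduction

A large linear model is often needed only over a finite time interval $[0,\tau]$. A reduced model can then be judged by its $H_2(\tau)$ error, which is the $L^2(0,\tau)$ distance between the two impulse responses. One would like an algorithm whose error is comparable with the least error possible at the given order.

Several methods address this problem. Time-limited balanced truncation (Gawronski & Juang, 1990) has output error bounds (Redmann & Kürschner, 2018). Optimality conditions for the $H_2(\tau)$ error are derived in Goyal and Redmann (2019) and Sinani and Gugercin (2019). Optimization methods are studied in the latter paper, in Das, Krishnaswamy and Majhi (2022) and, for discrete time, in Sakamoto and Sato (2026). The pseudo-optimal method TL-PORK (Zulfiqar, Sreeram & Du, 2020) prescribes the poles and satisfies a subset of the conditions.

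Das, Krishnaswamy and Majhi (2021) proposed LT-IRKA, a time-limited version of IRKA (Gugercin, Antoulas & Beattie, 2008). They showed that it uses the same subspaces as the two-sided iteration (TL-TSIA) of Goyal and Redmann. Both time-limited papers measure nearness to optimality by the residuals in the optimality conditions. Zulfiqar, Sreeram and Du (2021) explain why these residuals are generally nonzero and argue that they decay as the order grows. For IRKA, local convergence is known for state-space symmetric systems (Flagg, Beattie & Gugercin, 2012). For LT-IRKA we know of no published a priori comparison with the optimal error.

This paper gives such a comparison near a fixed minimal model of order $r$ with simple poles, for sectorial systems with bounded $\|B\|\|C\|$. If the optimal error is at most $\varepsilon$, then LT-IRKA converges locally and its error is at most a constant times the quantity in the abstract. There are systems with normal $A$ and $O(\log^2(1/\varepsilon))$ states for which *every* fixed point has an error at least of this size. Thus, even for symmetric $A$, the algorithm can lose two thirds of the attainable digits.

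In the single-input single-output (SISO) case, refitting the residues does not repair the loss. Neither does adding a fixed number of states, when the initial shifts are fixed and generic. The time limitation does help, however. When a rightmost pole of the fixed model is real, the worst-case error of IRKA decays more slowly than every power of $\varepsilon$, and we find its rate.

The reason for these results is that a step of LT-IRKA depends on the impulse response over $[0,2\tau]$ and is sensitive to its values near $2\tau$. Its accuracy is therefore governed by analytic continuation, where power laws are classical (see Trefethen, 2020). The closest work is Brown and Grabovsky (2024). They obtain the exponent $\frac2\pi\arcsin(1/t)$ for continuing completely monotone functions and Hardy functions from $[0,1]$ to a point $t$. Our exponent $1/3$ is theirs at $t=2$. We need a version for sectorial matrices with bounded $\|B\|\|C\|$, which has an additional logarithmic factor. We prove it with the damped Cauchy kernel of Carleman (1926). Expressing projected matrices through input-output data is also a known idea (Mayo & Antoulas, 2007; Gosea, Gugercin & Beattie, 2022).

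Section 2 fixes the setting. Section 3 studies one projection step, and Section 4 solves the continuation problem. Section 5 contains the main theorems. Examples follow in Section 6, and Section 7 concludes.

## 2. Preliminaries

Consider a real system $\dot x=Ax+Bu$, $y=Cx$, with impulse response $g(t)=Ce^{At}B\in\mathbb R^{p\times m}$ and transfer function $G$. We identify a system with its impulse response and scale time so that $\tau=1$. With $|\cdot|$ the Euclidean or Frobenius norm, put
$$\|g\|=\Big(\int_0^1|g(t)|^2dt\Big)^{1/2},\qquad \|g\|_1=\int_0^2|g(t)|\,dt .$$
A *model of order $r$* is any real system with $r$ states, stable or not. The optimal error $e_r(g)$ is the infimum of $\|g-h\|$ over such models $h$.

**Sectorial systems:** Let $S_\varphi=\{-\rho e^{i\vartheta}:\rho\ge0,\ |\vartheta|\le\varphi\}$. The class $\mathcal S(\varphi,M)$ consists of the systems, of any dimension, that have a real realization in which $A$ is Hurwitz, the numerical range of $A$ lies in $S_\varphi$, and $|B||C|\le M$. The case $\varphi=0$ means that $A$ is symmetric. The case $\varphi=\pi/2$ means that $A+A^T\preceq0$. Scaling each realization so that $|B|=|C|$ and taking direct sums gives
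$$\mathcal S(\varphi,M_1)+\mathcal S(\varphi,M_2)\subset\mathcal S(\varphi,M_1+M_2).\tag{1}$$

**The LT-IRKA step:** Let $\mathcal M$ be the set of real models
$$h(t)=\sum_{j=1}^r c_jb_j^Te^{\lambda_jt}$$
with distinct $\lambda_j$ and nonzero vectors $b_j,c_j$. It is a smooth manifold. After one entry of each $b_j$ is normalized to $1$, the independent real and imaginary parts of $\lambda_j,b_j,c_j$ are local coordinates.

For $h\in\mathcal M$ and $T>0$, let $V$ and $W$ have the columns
$$v_j=\int_0^Te^{\lambda_jt}e^{At}Bb_j\,dt,\qquad w_j=\int_0^Te^{\lambda_jt}e^{A^Tt}C^Tc_j\,dt.\tag{2}$$
Let $\Phi_T(g,h)$ be the model with transfer function $\tilde C(sE-F)^{-1}\tilde B$, where
$$E=W^TV,\qquad F=W^TAV,\qquad \tilde B=W^TB,\qquad \tilde C=CV .$$
It is defined when $E$ is invertible, and it is real because the data are closed under conjugation.

With $\sigma_j=-\lambda_j$ we have $v_j=(\sigma_jI-A)^{-1}(I-e^{-\sigma_jT}e^{AT})Bb_j$ whenever the inverse exists. Hence LT-IRKA is the iteration $h\mapsto\Phi(g,h)$, where $\Phi=\Phi_1$. IRKA corresponds to $T=\infty$.

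**Standing assumptions:** Fix $0\le\varphi<\pi/2$ and $g_0\in\mathcal M$. The poles of $g_0$ lie in the interior of $S_\varphi$ if $\varphi>0$, and are negative if $\varphi=0$. Let $(A_0,B_0,C_0)$ be a real modal realization of $g_0$, with $A_0$ normal, and fix $M>M_0:=|B_0||C_0|$. All models in $\mathcal M$ near $g_0$ then belong to $\mathcal S(\varphi,M)$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed data. They never depend on $\varepsilon$, on $g$ or on the dimension of $g$. Put
$$\theta=\frac\pi2-\varphi,\qquad \alpha=\frac{\pi}{2\theta},\qquad \gamma=\frac2\pi\arcsin2^{-\alpha},\qquad L=\log\frac1\varepsilon .$$
Define $k$ by $\sqrt k\,e^{\pi k/2}=1/\varepsilon$, so that $k\sim2L/\pi$, and put
$$\eta=\eta(\varepsilon)=\varepsilon^\gamma k^{-(3-\gamma)/2}\asymp\varepsilon^\gamma L^{-(3-\gamma)/2}.\tag{3}$$
Throughout, $\varepsilon>0$ is sufficiently small.

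**Known results:** We use the following three facts.

- **(F1)** If $f$ is entire, the spectral norm of $f(A)$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $A$ (Crouzeix & Palencia, 2017).
- **(F2)** Let $\psi$ and $a$ be smooth on a compact interval $I$, with $\psi$ real and $|\psi''|\ge\lambda>0$. Then $|\int_Ie^{i\psi}a|\le8\lambda^{-1/2}(\sup_I|a|+\int_I|a'|)$. This is van der Corput's lemma (Stein, 1993, Chapter VIII).
- **(F3)** The mean of an integrable $\mathbb R^d$-valued function under a probability measure is a convex combination of at most $d+1$ of its values (Richter, 1957).

## 3. Dependence of the projection on the impulse response

Integration by parts gives $Av_j=(e^{\lambda_jT}e^{AT}-I)Bb_j-\lambda_jv_j$. Therefore
$$\begin{aligned}
E_{ij}&=\int_0^T\!\!\int_0^Te^{\lambda_it+\lambda_js}\,c_i^Tg(t+s)b_j\,ds\,dt,\\
F_{ij}&=\int_0^Te^{\lambda_it}\,c_i^T\big[e^{\lambda_jT}g(t+T)-g(t)\big]b_j\,dt-\lambda_jE_{ij},\\
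\tilde B_{i,:}&=\int_0^Te^{\lambda_it}c_i^Tg(t)\,dt,\qquad \tilde C_{:,j}=\int_0^Te^{\lambda_jt}g(t)b_j\,dt .
\end{aligned}\tag{4}$$
These are bounded linear functionals of $g\in L^1(0,2T)$, and they depend smoothly on $h$. We use them to define $\Phi_T$ for arbitrary real integrable $g$.

**Proposition 3.1.** *There are a closed coordinate ball $\mathcal N\subset\mathcal M\cap\mathcal S(\varphi,M)$ and a ball $\mathcal U\subset L^1(0,2)$, both centred at $g_0$, with the following properties.*

1. *Every model $h$ of order $r$ with $\|h-g_0\|$ small enough lies in $\mathcal N$. On $\mathcal N$, the coordinate distance and the distances given by $\|\cdot\|$ and $\|\cdot\|_1$ are equivalent.*
2. *The map $\Phi$ has bounded first and second derivatives on $\mathcal U\times\mathcal N$. For $g\in\mathcal U$ and $g_1,h\in\mathcal N$ we have, in coordinates,*
$$|\Phi(g,h)-g_1|+|\partial_h\Phi(g,h)|\lesssim\|g-g_1\|_1.\tag{5}$$

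**Proof.** Take $g=h=g_0$ and use its diagonal realization. Then $V$ has the entries $b_i^Tb_j\int_0^Te^{(\lambda_i+\lambda_j)t}dt$. After conjugate columns are interchanged, this is the Gram matrix of the linearly independent functions $b_je^{\lambda_jt}$. So $V$ is invertible, and likewise $W$ and $E$. Simple poles and their residues depend smoothly on the data. Hence $\Phi_T$ is a smooth map into $\mathcal M$ near $(g_0,g_0)$.

Let $g_1$ be any model of order $r$ close to $g_0$ in $L^1(0,2T)$, and let $h\in\mathcal M$ be close to $g_0$ in coordinates. Then $E$ is invertible. Its factors $W^T$ and $V$ are square, so the projection is a change of basis:
$$\Phi_T(g_1,h)=g_1.\tag{6}$$

For $T=1/2$, the map $\Phi_{1/2}(\cdot,g_0)$ is Lipschitz from a ball in $L^2(0,1)$ to the coordinate chart. By (6), it returns the coordinates of each model of order $r$ in that ball. Conversely, a model depends smoothly on its coordinates in both norms. Together with the same argument for $T=1$, this proves part 1.

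For part 2, shrink the balls so that the derivatives are bounded and $\mathcal N\subset\mathcal U$. By (6), $\Phi(g_1,h)=g_1$ and $\partial_h\Phi(g_1,h)=0$. The mean value theorem in the first argument gives (5). ∎

Next we show that a perturbation concentrated near $t=2$ moves the reduced model in proportion to its integral. Fix real unit vectors $b_*,c_*$ with $b_*^Tb_j\ne0$ and $c_j^Tc_*\ne0$ for all the directions $b_j,c_j$ of $g_0$.

**Proposition 3.2.** *There is $\kappa\in(0,1)$ with the following property. Let $\delta\in L^1(0,2)$ be real and scalar, let $\mu=\int_0^2\delta>0$, and suppose that*
$$\|\delta\|_1\le2\mu\le\kappa,\qquad\int_0^2(2-t)|\delta(t)|\,dt\le\kappa\mu.\tag{7}$$
*Put $g=g_0+\delta\,c_*b_*^T$. Then every model $h$ of order $r$ with $\|h-g_0\|\le\kappa$ satisfies*
$$\|\Phi(g,h)-g_0\|\asymp\mu .$$
*In the SISO case, some pole of $\Phi(g,h)$ is at distance $\gtrsim\mu$ from the corresponding pole of $g_0$.*

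**Proof.** The constants in this proof do not depend on $\kappa$. For small $\kappa$, Proposition 3.1 and the identity $\Phi(g_0,h)=g_0$ give
$$\Phi(g,h)-g_0=\partial_g\Phi(g_0,g_0)(g-g_0)+O(\kappa\mu)$$
in coordinates.

Write each functional in (4), with $T=1$ and $h=g_0$, as an integral over $(0,2)$. The kernels for $E,\tilde B,\tilde C$ are $O(2-t)$. The kernel for $F_{ij}$, acting on $c_i^Tg(t)b_j$, is $e^{\lambda_i+\lambda_j}+O(2-t)$. By (7), up to errors $O(\kappa\mu)$, the perturbation changes only $F$. It changes $F$ by $\mu xy^T$, where
$$x_i=e^{\lambda_i}c_i^Tc_*,\qquad y_j=e^{\lambda_j}b_*^Tb_j .$$
Hence $\Phi(g,h)-g_0=\mu\xi+O(\kappa\mu)$, where $\xi$ is the derivative of the coordinates when $F$ moves in the direction $xy^T$.

Use the diagonal realization of $g_0$, and put $x'=W^{-T}x$ and $y'=V^{-T}y$. Both vectors are nonzero. The derivative of the transfer function in this direction is
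$$\tilde C(sE-F)^{-1}xy^T(sE-F)^{-1}\tilde B=\Big(\sum_i\frac{x_i'c_i}{s-\lambda_i}\Big)\Big(\sum_j\frac{y_j'b_j^T}{s-\lambda_j}\Big).\tag{8}$$
Neither factor vanishes identically, so $\xi\ne0$. For small $\kappa$ the first claim follows.

In the SISO case take $b_j=b_*=c_*=1$ and $D=\operatorname{diag}(c_j)$. Then $W=DVD$ and $x=Dy$, so $x'=D^{-1}y'$. Thus (8) has a double pole. This means that a pole coordinate of $\xi$ is nonzero, which gives the second claim. ∎

## 4. Continuation beyond a restricted time-interval

Let $\Omega=\{t\neq0:|\arg t|<\theta\}$. On $\Omega\setminus(0,1]$ define, with principal branches,
$$\Psi(t)=\arccos(t^{-\alpha}).$$
This function is analytic, and $0<\operatorname{Re}\Psi<\pi/2$. Its values on the two sides of $(0,1]$ are purely imaginary and are negatives of each other. On the boundary rays,
$$\Psi(\rho e^{\pm i\theta})=\frac\pi2\pm i\chi(\rho),\qquad\chi(\rho)=\operatorname{arsinh}\rho^{-\alpha}.$$
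Since $\chi'(\rho)=-\alpha\rho^{-1}(1+\rho^{2\alpha})^{-1/2}$ and $\alpha\ge1$,
$$|\chi'(\rho)|\le\frac\alpha\rho,\qquad\chi''(\rho)\ge\frac{1}{\rho^{2}(1+\rho)^{\alpha}}.\tag{9}$$
On $[1,\infty)$, the function $\Psi$ is increasing and concave. With $\beta=\Psi'(2)>0$, we have
$$\Psi(2-x)\le\Psi(2)-\beta x\quad(0\le x\le1),\qquad \eta=\frac{\varepsilon e^{k\Psi(2)}}{k}.\tag{10}$$
The second identity follows from $\Psi(2)=\frac\pi2(1-\gamma)$.

**Proposition 4.1.** *If $d\in\mathcal S(\varphi,M)$ and $\|d\|\le\varepsilon$, then*
$$|d(t)|\lesssim(1+t)^\alpha\big(1+(t-1)^{-1/2}\big)\,\varepsilon e^{k\Psi(t)}\qquad(t>1).\tag{11}$$
*In particular, $\|d\|_1\lesssim\eta$.*

**Proof.** Write $d(u)=Ce^{Au}B$. We have $|e^{zu}|\le1$ for $z\in S_\varphi$ and $u\in\overline\Omega$, so $d$ is bounded on $\overline\Omega$ by (F1). Cauchy's formula on $\Omega\setminus(0,1]$ gives
$$d(t)=\frac{(1+t)^\alpha e^{k\Psi(t)}}{2\pi i}\int\frac{e^{-k\Psi(u)}\,d(u)}{(1+u)^\alpha(u-t)}\,du.\tag{12}$$
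The contour consists of the two rays and the two sides of the slit. Arcs near $0$, $1$ and $\infty$ contribute nothing, because the integrand is bounded near $0$ and $1$ and is $O(|u|^{-1-\alpha})$ at infinity.

On the slit $|e^{-k\Psi}|=1$. By the Cauchy–Schwarz inequality, this part of the integral is $O(\varepsilon(t-1)^{-1/2})$.

Divide each ray into pieces $R\le\rho\le2R$, where $R=2^j$ and $j\in\mathbb Z$. Up to a factor of modulus one, a piece contributes $e^{-\pi k/2}Cf_R(A)B$, where
$$f_R(z)=\int_R^{2R}e^{\mp ik\chi(\rho)}e^{z\rho e^{\pm i\theta}}a(\rho)\,d\rho,\qquad a(\rho)=\frac1{(1+\rho e^{\pm i\theta})^\alpha(\rho e^{\pm i\theta}-t)} .$$
Uniformly in $t>1$ we have $|a|+\rho|a'|\lesssim(1+\rho)^{-\alpha-1}$.

For $z\in S_\varphi$ write $ze^{\pm i\theta}=-x+iy$ with $x\ge0$. Apply (F2) with the phase $\mp k\chi(\rho)+y\rho$ and the amplitude $e^{-x\rho}a(\rho)$. The linear term does not affect the second derivative of the phase. The factor $e^{-x\rho}$ is bounded by one and has variation at most one. By (9),
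$$\sup_{S_\varphi}|f_R|\lesssim k^{-1/2}R\,(1+R)^{-1-\alpha/2}.$$
By (F1) the same bound holds for $f_R(A)$, and it is summable over $j$. The rays therefore contribute $O(k^{-1/2}e^{-\pi k/2})=O(\varepsilon)$. This proves (11). Integrating (11) over $(1,2)$ and using (10) gives $\|d\|_1\lesssim\eta$. ∎

We now construct systems that attain this bound. Fix an integer $J\ge0$. For a real polynomial $q$ of degree at most $J$, let $|q|$ be the norm of its coefficient vector, and put
$$f_q(t)=\varepsilon\,w(t)\,q(t)\cosh(k\Psi(t)),\qquad w(t)=\frac t{(1+t)^{J+3}}.\tag{13}$$
On $(0,1]$ the hyperbolic cosine has modulus at most one. On $[1,2]$ we can write
$$f_q(2-\xi/k)=k\eta\,m_k(\xi)\,q(2-\xi/k)\qquad(0\le\xi\le k),\tag{14}$$
where $m_k(\xi)=w(2-\xi/k)\cosh(k\Psi(2-\xi/k))e^{-k\Psi(2)}$. By (10),
$$0\le m_k(\xi)\le e^{-\beta\xi},\qquad m_k(\xi)\to\tfrac12w(2)e^{-\beta\xi}\quad(k\to\infty).\tag{15}$$

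For $a>0$, let $X_a$ be the space $L^1((0,\infty),e^{-at}dt)$.

**Proposition 4.2.** *There is a constant $K_J$ with the following property. For each $q$ and each small $\varepsilon$, there is a SISO system $\delta\in\mathcal S(\varphi,K_J|q|)$ with a normal state matrix and $O(L^2)$ states such that $\delta-f_q=O(\varepsilon^2|q|)$ in $L^2(0,2)$ and in each fixed $X_a$.*

**Proof.** Since $\cosh$ is even, $f_q$ is continuous across the slit and hence analytic in $\Omega$. It is continuous on $\overline\Omega$, vanishes at $0$, and is $O(|t|^{-2})$ at infinity.

Let $\phi(\rho)=f_q(\rho e^{i\theta})$ for $\rho>0$, and $\phi(\rho)=0$ otherwise. The factor $t$ in $w$ cancels the singularity of $\chi'$ in (9). Hence $\phi\in H^1(\mathbb R)$ and
$$k\|\phi\|_{L^2}+\|\phi'\|_{L^2}\lesssim k\varepsilon e^{\pi k/2}|q|=\sqrt k\,|q| .$$
Put $\nu(x)=\frac1\pi\int\phi(\rho)e^{ix\rho}d\rho$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
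$$\int|\nu|\le\Big(\int\frac{dx}{k^2+x^2}\Big)^{1/2}\Big(\int(k^2+x^2)|\nu|^2dx\Big)^{1/2}\lesssim|q|.\tag{16}$$

For $t>0$ and $u=\rho e^{i\theta}$ we have
$$\frac1{t-u}=e^{i\varphi}\int_0^\infty e^{ix\rho}\exp(-xe^{i\varphi}t)\,dx .$$
Insert this into Cauchy's formula for $f_q$ on $\Omega$. The two rays give conjugate contributions, and we obtain
$$f_q(t)=\operatorname{Re}\int_0^\infty\nu(x)\exp(-xe^{i\varphi}t)\,dx .$$
Thus $f_q$ equals $\int_0^\infty|\nu|$ times an average of functions
$$\tfrac12\big(\omega\exp(-xe^{i\varphi}t)+\bar\omega\exp(-xe^{-i\varphi}t)\big),\qquad|\omega|=1,\quad x>0.\tag{17}$$
Each of these is bounded by one on $\Omega$. Each belongs to $\mathcal S(\varphi,1)$, with a normal realization of order two.

Cover $[\varepsilon^4,1/\varepsilon]$ by $O(L)$ intervals $[t_i,t_{i+1}]$, where $t_i=(1+\frac12\sin\theta)^i$. Apply (F3) to the first $\lceil2\log_2(1/\varepsilon)\rceil$ Taylor coefficients at all these $t_i$. It replaces the average by a convex combination of $O(L^2)$ functions (17), without changing those coefficients. Call the resulting function $\delta$. By (1) and (16), $\delta\in\mathcal S(\varphi,K_J|q|)$.

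The difference $\delta-f_q$ is $O(|q|)$ on $\Omega$, and $\Omega$ contains the discs $|t-t_i|<t_i\sin\theta$. By the Schwarz lemma, the difference is $O(\varepsilon^2|q|)$ on $[\varepsilon^4,1/\varepsilon]$. These two bounds give the stated norm estimates. ∎

## 5. Accuracy of Limited Time IRKA

**Theorem 5.1.** *Under the standing assumptions there are $\rho_0,K_1,K_2>0$ such that the following holds for all sufficiently small $\varepsilon$, with $\eta$ given by (3).*

1. *Let $g\in\mathcal S(\varphi,M)$ satisfy $\|g-g_0\|\le\rho_0$ and $e_r(g)\le\varepsilon$. Then LT-IRKA has a unique fixed point $h_*$ in $\mathcal N$. It converges to $h_*$ from every initial model in $\mathcal N$, with contraction factor $O(\eta)$, and*
$$\|g-h_*\|\le K_2\,\eta .$$
2. *There is $g\in\mathcal S(\varphi,M)$, with a normal state matrix and $O(L^2)$ states, such that $e_r(g)\le\|g-g_0\|\le\varepsilon$ and every fixed point $h$ of LT-IRKA of order $r$ satisfies*
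$$\|g-h\|\ge K_1\,\eta .$$
*Moreover, in any run of order $r$ on this system, from any initial model, at most one term of the sequence has error less than $K_1\eta$.*

**Proof.** (1) Choose a model $g_1$ of order $r$ with $\|g-g_1\|\le2\varepsilon$. For small $\rho_0$, Proposition 3.1 gives $g_1\in\mathcal N$ and $\|g_1-g_0\|_1\lesssim\rho_0+\varepsilon$. By (1), $(g-g_1)/2\in\mathcal S(\varphi,M)$. Proposition 4.1 then gives $\|g-g_1\|_1\lesssim\eta$.

Hence $\|g-g_0\|_1\lesssim\rho_0+\eta$. If $\rho_0$ is small enough, (5) with $g_0$ in place of $g_1$ shows that $\Phi(g,\cdot)$ maps $\mathcal N$ into itself. By (5) with $g_1$, this map has Lipschitz constant $O(\eta)$, and its values are within $O(\eta)$ of $g_1$. The contraction principle proves the claim.

(2) Take $J=0$ and a constant polynomial $q\in(0,\frac12]$ with $K_0q\le M-M_0$, where $K_0$ is the constant of Proposition 4.2. Let $\delta$ be the system given by that proposition, and put
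$$g=g_0+\delta\,c_*b_*^T .$$
Then $g\in\mathcal S(\varphi,M)$ by (1), and $\|g-g_0\|\le\varepsilon/2+O(\varepsilon^2)\le\varepsilon$.

The function $f_q$ is positive on $[1,2]$, and $\varepsilon=o(\eta/k)$. So (14) and (15) give
$$\mu=\int_0^2\delta\asymp\eta,\qquad\|\delta\|_1=\mu+O(\varepsilon),\qquad\int_0^2(2-t)|\delta|\,dt\lesssim\frac\eta k .$$
Thus (7) holds for small $\varepsilon$.

Consider any run. A term $h$ with $\|h-g_0\|>\kappa$ has error at least $\kappa-\varepsilon$. If a term satisfies $\|h-g_0\|\le\kappa$, Proposition 3.2 places the next term at distance $\asymp\eta$ from $g_0$. This distance is less than $\kappa$, so the same holds for all later terms. Since $\varepsilon=o(\eta)$, all of them have error $\gtrsim\eta$. Only the first term within distance $\kappa$ of $g_0$ can be an exception. A fixed point gives a constant run, so it cannot be an exception. ∎

For a reduced model with transfer function $H$, let $\Delta_\tau(s)=\int_0^1(g-h)(t)e^{-st}dt$. The residuals in the interpolation based optimality conditions are
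$$\Delta_\tau(-\lambda_j)b_j,\qquad c_j^T\Delta_\tau(-\lambda_j),\qquad c_j^T\Delta_\tau'(-\lambda_j)b_j .$$

**Corollary 5.2.** *For the system in Theorem 5.1(2), the largest residual at $h_*$ is $\asymp\eta$, with directions normalized as in Section 2. In the SISO case, every model of order $r$ with the same poles as $h_*$ has error $\gtrsim\eta$.*

**Proof.** Let $\varrho$ be the largest residual. The Cauchy–Schwarz inequality gives $\varrho\lesssim\eta$. The inner products of $g-h_*$ with the coordinate derivatives of the model at $h_*$ are $O(\varrho)$. Expanding $g_0-h_*$ in these derivatives gives
$$\eta^2\lesssim\|g_0-h_*\|^2-\varepsilon\|g_0-h_*\|\le\langle g-h_*,g_0-h_*\rangle\lesssim\eta\varrho+\eta^3 .$$
Hence $\varrho\gtrsim\eta$. The second claim follows from the pole estimate in Proposition 3.2 and from Proposition 3.1(1). ∎

In particular, a subsequent TL-PORK step that keeps the poles of $h_*$ cannot repair the loss in the SISO case.

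**Remark 1.** The loss comes from the interval $[\tau,2\tau]$. The map $\Phi_{1/2}$ uses only $[0,\tau]$. Applied to this map, the proof of Theorem 5.1(1) gives a fixed point with error $\lesssim e_r(g)$ whenever $\|g-g_0\|$ is small, and it needs no sector condition.

### 5.1. Additional states

We now run LT-IRKA with a fixed order $N>r$ on a SISO system. Tangential directions play no role here, so a step depends only on the characteristic polynomial $P$ of the current reduced matrix.

Let $U_P$ be the real solution space of $P(d/dt)u=0$, identified with $\mathbb R^N$ through initial values. In (2), replace the exponentials by a basis of $U_P$. This gives the same step for simple roots and its usual extension for multiple roots.

Call $P$ *admissible* if the map
$$V_0:U_P\to\mathbb R^r,\qquad V_0u=\int_0^1u(t)e^{A_0t}B_0\,dt,$$
is onto. Its kernel consists of the functions orthogonal on $[0,1]$ to all modes of $g_0$. Hence every monic multiple of $P_0(s)=\det(sI-A_0)$ is admissible. By analyticity, the admissible polynomials form an open set of full measure.

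**Theorem 5.3.** *Let $g_0$ be SISO, let $N>r$, and let $\mathcal P$ be a compact set of admissible real monic polynomials of degree $N$. There is $K>0$ such that, for all sufficiently small $\varepsilon$, some $g\in\mathcal S(\varphi,M)$ with a normal state matrix and $\|g-g_0\|\le\varepsilon$ has the following property. Every run of order $N$ started in $\mathcal P$ is defined at all steps, and every model $h$ that it produces satisfies*
$$\|g-h\|\ge\varepsilon^\gamma L^{-K}.$$

**Proof.** We choose the perturbation so that it acts on the projected matrices like a positive definite pencil.

*Step 1: a compact set of polynomials.* Let $R$ exceed the moduli of the roots of $P_0$ and of all $P\in\mathcal P$. Fix distinct $y_1,\dots,y_N\in(2R,3R)$, and let $\Gamma$ be the circle $|y+2R|=7R/2$. The points $y_l$ lie outside $\Gamma$.

Let $\mathcal Q_0$ consist of the polynomials $P_0(s)\prod_{i=1}^{N-r}(s-z_i)$ with $z_i\in[2R,3R]$. Let $\mathcal Q$ be the union of $\mathcal P$ and a small compact neighbourhood of $\mathcal Q_0$. Then each $P\in\mathcal Q$ is admissible, its roots have real parts below $7R/2$, and their negatives lie inside $\Gamma$. All estimates below are uniform on $\mathcal Q$.

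*Step 2: the perturbation.* Let $\kappa_1>0$ be a small constant, to be fixed in Steps 4 and 5, and put
$$\Theta_*(y)=\sum_{l=1}^N\frac1{y_l-y}.$$
Taylor expansion about $-2R$ gives a real polynomial $\sum_{j=0}^Ja_jy^j/j!$ within $\kappa_1/2$ of $\Theta_*$ on $\Gamma$.

Put $\zeta=\eta k^{-2J-1}$. We seek $q(t)=\tilde q(k(2-t))$, of degree at most $J$, such that $\int_0^1f_q(2-x)x^jdx=\zeta a_j$ for $0\le j\le J$. By (14), these equations read
$$\int_0^km_k(\xi)\tilde q(\xi)\xi^j\,d\xi=k^{j-2J-1}a_j .$$
By (15), their matrix tends to a positive definite moment matrix. So they have a solution with $|\tilde q|\lesssim k^{-J-1}$. Consequently
$$|q|\lesssim\frac1k,\qquad\int_0^1|f_q(2-x)|\,x^{J+1}dx\lesssim\frac\zeta k .$$

Take $\delta$ from Proposition 4.2 and put $g=g_0+\delta$. For small $\varepsilon$ we have $g\in\mathcal S(\varphi,M)$ and $\|\delta\|\le\varepsilon\le\kappa_1\zeta$. Expanding $e^{yx}$ to degree $J$ shows that
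$$\Theta(y):=\int_0^1\delta(2-x)e^{yx}dx\quad\text{satisfies}\quad|\Theta-\zeta\Theta_*|\le\kappa_1\zeta\ \text{ on }\Gamma.\tag{18}$$
In the remaining steps, the implied constants do not depend on $\kappa_1$ or $J$.

*Step 3: its projected matrices.* On $U_P$, the data (4) are the linear form $b(u)=\int_0^1ug$ and the symmetric forms
$$E(u,v)=\int_0^1\!\!\int_0^1u(t)v(s)g(t+s)\,ds\,dt,$$
$$F(u,v)=\int_0^1u(t)\big[v(1)g(t+1)-v(0)g(t)\big]dt-E(u,v').$$
The part of $\delta$ on $[0,1]$ contributes $O(\kappa_1\zeta)$ to each.

Put $\tilde u(x)=u(1-x)$. Its Laplace transform $\hat u(y)$ is a polynomial of degree less than $N$ divided by $P(-y)$. With $*$ denoting convolution on the half-line, the part of $\delta$ on $[1,2]$ contributes to $E$ and $F$ the amounts
$$\int_0^1\delta(2-x)(\tilde u*\tilde v)(x)\,dx=\frac1{2\pi i}\oint_\Gamma\hat u\hat v\,\Theta\,dy,$$
$$\int_0^1\delta(2-x)(\tilde u*\tilde v)'(x)\,dx=\frac1{2\pi i}\oint_\Gamma y\,\hat u\hat v\,\Theta\,dy .$$
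Use (18) and evaluate the residues outside $\Gamma$. The two contributions become $\zeta(E_*+O(\kappa_1))$ and $\zeta(F_*+O(\kappa_1))$, where
$$E_*(u,v)=\sum_l\hat u(y_l)\hat v(y_l),\qquad F_*(u,v)=\sum_ly_l\,\hat u(y_l)\hat v(y_l).$$
A nonzero $\hat u$ cannot vanish at $N$ points. So $E_*$ is uniformly positive definite, and $2R\,E_*\preceq F_*\preceq3R\,E_*$.

*Step 4: invariance of $\mathcal Q$.* The map $W_0u=\int_0^1u(t)e^{A_0^Tt}C_0^Tdt$ has the same kernel as $V_0$. Split $U_P$ orthogonally, with this kernel as the second summand. The restrictions $V_1,W_1$ of the two maps to the first summand are uniformly invertible. In these coordinates,
$$sE-F=\begin{pmatrix}Z(s)&0\\0&0\end{pmatrix}+\zeta Q(s),\qquad b=\begin{pmatrix}W_1^TB_0\\0\end{pmatrix}+O(\kappa_1\zeta).\tag{19}$$
Here $Z(s)=W_1^T(sI-A_0)V_1$ is symmetric. The coefficients of the pencil $Q$ are within $O(\kappa_1)$ of those of $Q_*(s)=sE_*-F_*$.

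Divide the second block row of $sE-F$ by $\zeta$. The result is within $O(\kappa_1+\zeta)$ of a block triangular pencil with diagonal blocks $Z$ and $(Q_*)_{22}$. That pencil has a uniformly invertible leading coefficient, and its monic characteristic polynomial lies in $\mathcal Q_0$. For small $\kappa_1$ and $\varepsilon$, the step is therefore defined and the next polynomial lies in $\mathcal Q$. By induction this holds throughout the run.

*Step 5: the error.* At $s_0=4R$ the matrix $Q_*(s_0)$ is uniformly positive definite. So is its Schur complement $S_*$ on the first block. The inverse of $s_0E-F$ has first diagonal block
$$\big(Z(s_0)+\zeta S_*+O(\kappa_1\zeta)\big)^{-1},$$
off-diagonal blocks $O(1)$, and second diagonal block $O(1/\zeta)$. The new transfer function $H(s)=b^T(sE-F)^{-1}b$ therefore satisfies
$$H(s_0)=G_0(s_0)-\zeta\,v^TS_*v+O(\kappa_1\zeta+\zeta^2),\qquad v=V_1^{-1}(s_0I-A_0)^{-1}B_0 .$$
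Since $|v|\gtrsim1$, a sufficiently small $\kappa_1$ gives $|H(s_0)-G_0(s_0)|\gtrsim\zeta$.

The function $h-g_0$ lies in $U_{PP_0}$ for some $P\in\mathcal Q$. By compactness, $\|\cdot\|$ is uniformly equivalent on these spaces to the norm of the initial values. The Laplace transform at $s_0$ is a uniformly bounded functional on them. Hence $\|h-g_0\|\gtrsim\zeta$. As $\varepsilon=o(\zeta)$, the theorem follows with $K=2J+3$. ∎

### 5.2. Comparison with IRKA

In the experiments of Das et al. (2021), LT-IRKA is more accurate than IRKA on the time window. Together with Theorem 5.1, the next theorem proves such a separation in the worst case.

**Theorem 5.4.** *Under the standing assumptions, suppose that a pole of $g_0$ with largest real part is real, say $\lambda_1=-a_0$. Put*
$$\Lambda(\varepsilon)=\Big(1+\frac1\alpha\Big)\Big(\frac{2\alpha\,a_0^{\alpha}L}{\pi}\Big)^{1/(1+\alpha)} .$$
*As $\varepsilon\to0$, the following statements hold.*

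1. *For every $g\in\mathcal S(\varphi,M)$ with $\|g-g_0\|\le\varepsilon$, IRKA has a fixed point $h$ of order $r$ with $\|g-h\|\le e^{-(1-o(1))\Lambda(\varepsilon)}$.*
2. *For the system in Theorem 5.1(2), every fixed point $h$ of IRKA of order $r$ has $\|g-h\|\ge e^{-(1+o(1))\Lambda(\varepsilon)}$.*

**Proof.** For $t\ge1$,
$$\varepsilon e^{k\Psi(t)}=k^{-1/2}\exp(-k\arcsin t^{-\alpha}).\tag{20}$$
The function $kt^{-\alpha}+at$ has its minimum at $t_a=(\alpha k/a)^{1/(1+\alpha)}$. The minimum value is $(1+1/\alpha)at_a$, which is asymptotic to $(a/a_0)^{\alpha/(1+\alpha)}\Lambda(\varepsilon)$.

(1) Fix $0<a'<a<a_0$. For $T=\infty$, the term containing $g(t+T)$ is absent from (4). The remaining functionals are bounded on $X_a$ and smooth in $h$ near $g_0$. The proof of (5) therefore applies to $\Phi_\infty$, with $X_a$ in place of $L^1(0,2)$ and a smaller ball $\mathcal N$.

By (11), (20) and $\arcsin x\ge x$,
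$$\|g-g_0\|_{X_a}\lesssim\varepsilon+\exp\big(-(1+1/\alpha)a't_{a'}\big).$$
The contraction principle gives a fixed point whose error obeys the same bound. Since $a'<a_0$ is arbitrary, the claim follows.

(2) We may assume that $\|g-h\|\le e^{-\Lambda(\varepsilon)}$. By Proposition 3.1, the coordinates of $h$ then tend to those of $g_0$. In particular $\sigma=-\lambda_1(h)$ is real and tends to $a_0$.

A fixed point of IRKA satisfies $G(\sigma)b_1=H(\sigma)b_1$, where $b_1$ is its own right direction (Gugercin et al., 2008; see also Das et al., 2021, Theorem 2.2). Since $b_*^Tb_1$ is bounded away from zero,
$$\Big|\int_0^\infty\delta(t)e^{-\sigma t}dt\Big|\lesssim|H(\sigma)-G_0(\sigma)|\lesssim\|h-g_0\| .$$
The integral equals $\int_1^\infty f_q(t)e^{-\sigma t}dt+O(\varepsilon)$, and $f_q>0$ on $[1,\infty)$. By (13) and (20), the interval $[t_{a_0},t_{a_0}+1]$ alone contributes $e^{-(1+o(1))\Lambda(\varepsilon)}$. This dominates $\varepsilon$, and the claim follows. ∎

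## 6. Examples

**Example 1 (symmetric state matrix):** Take $g_0(t)=e^{-t}$, $r=1$, $\varphi=0$ and $M=2$. The system in Theorem 5.1(2) has a negative diagonal state matrix. For a fixed small $q>0$, its impulse response agrees, up to $O(\varepsilon^2)$ in $L^2(0,2)$, with
$$e^{-t}+\frac{q\,\varepsilon\,t}{(1+t)^3}\cosh\Big(k\arccos\frac1t\Big).$$
On $[0,1]$ the second term oscillates with amplitude less than $\varepsilon$. Beyond $t=1$ it is positive and grows rapidly. Table 1 lists the errors for this family.

*Table 1. $H_2(\tau)$ errors in Example 1.*

| Reduced model of order one | Error |
|---|---|
| Optimal | at most $\varepsilon$ |
| Best fixed point of LT-IRKA | $\asymp\varepsilon^{1/3}L^{-4/3}$ |
| Best fixed point of IRKA | $\exp\big(-(1+o(1))\sqrt{8L/\pi}\big)$ |

The construction uses residues of both signs. It gives no lower bound for the smaller class with $A=A^T$ and $C=B^T$.

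**Example 2 (oscillatory modes):** For normal $A$, the sector condition says that every mode has damping ratio at least $\cos\varphi$. Table 2 shows that the exponent falls quickly as the damping decreases.

*Table 2. The exponent in Theorem 5.1.*

| $\varphi$ | $0$ | $\pi/6$ | $\pi/4$ | $\pi/3$ | $5\pi/12$ |
|---|---|---|---|---|---|
| $\cos\varphi$ | 1 | 0.87 | 0.71 | 0.50 | 0.26 |
| $\gamma$ | $1/3$ | 0.230 | 0.161 | 0.080 | 0.010 |

**Example 3 (dissipative systems):** Let $g_0\in\mathcal M$ be stable and let $M>M_0$. Take $\kappa$ from Proposition 3.2, which places no sector condition on $\delta$. Choose a smooth $\psi\ge0$ with integral one and support in $(2-\kappa/2,2)$. Fourier inversion of $e^t\psi(t)$ gives
$$\psi(t)=\operatorname{Re}\int_{\mathbb R}\nu(x)e^{(-1+ix)t}dx,\qquad\nu\in L^1(\mathbb R).$$
Fix $\mu_0\in(0,\kappa/4)$ with $\mu_0\int|\nu|<M-M_0$. Riemann sums give systems $\delta\in\mathcal S(\pi/2,M-M_0)$, with normal state matrices, that converge to $\mu_0\psi$ uniformly on $[0,2]$. They eventually satisfy (7), with $\mu\to\mu_0$, and $\|\delta\|\to0$.

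Put $g=g_0+\delta c_*b_*^T$. By Proposition 3.2, each fixed point $h$ of order $r$ satisfies either $\|h-g_0\|>\kappa$ or $\|h-g_0\|\gtrsim\mu_0$. Thus, within $\mathcal S(\pi/2,M)$, the optimal error tends to zero while the errors of all fixed points of order $r$ stay above a positive constant.

## 7. Conclusion

We have found the exact order of the worst-case error of the best LT-IRKA fixed point, for sectorial systems with bounded $\|B\|\|C\|$ near a fixed minimal model with simple poles. Up to an explicit logarithmic factor, it is a power $\gamma\le1/3$ of the optimal error. When a rightmost pole is real, this is much better than the corresponding rate for IRKA. It is nevertheless not within any constant factor of the optimum, and for merely dissipative systems no bound that vanishes with the optimal error is possible.

The upper bound is local, and its constants depend on the fixed model. The lower bound at order $r$ covers every initialization. At higher orders we have proved it only for SISO runs started in a fixed compact set of admissible shifts, and we do not know whether it holds for all fixed points of those orders.
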